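# Gap-Free Common Grounds for Horn Rules Can Require Exponentially Many Unrelated Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stakeholders give an autonomous system rules that recommend incompatible actions, one can seek a common ground by writing exceptions into the rules. We ask how much these exceptions have to mention. We consider Horn rules that lead from observable features to actions, with pairwise exclusions between actions. In every situation, the system must choose compatible recommended actions, and it may drop a recommendation only in favour of an action that excludes it.

We construct rule sets for $n$ stakeholders, each rule having one premise and at most $2n-2$ opposing rules, for which every deterministic way of meeting these requirements makes most actions depend on $2^{\Omega(n)}$ features. For each fixed $\varepsilon>0$, there are such rule sets with $m$ rules and polylogarithmically many stakeholders for which the number exceeds $m^{1-\varepsilon}$. An algorithm shows that the exponential bound is tight, up to the constant in the exponent, for rules of bounded length. Finally, we show that the features of directly competing rules always suffice if and only if the exclusions form a comparability graph.

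## 1 Introduction

A system that takes instructions from several people will sometimes be told to do two things that cannot both be done. An old remedy, associated with Hare (1952), is to qualify the rules until they no longer clash. Horty (1994), drawing on Touretzky (1984), objected that rules qualified in this way become unwieldy and hard to update.

Ozaki et al. (2022) turned this dispute into a question about Horn expressions. They define a *common ground* for the rules of several stakeholders, give a polynomial time algorithm under three conditions on the input, and read this as evidence against the objection. In their running example, the rules

$$\mathsf{illegalActivity}\to\mathsf{policeCall},\qquad(\mathsf{illegalActivity}\wedge\mathsf{child})\to\mathsf{parentsAlert}$$

are reconciled by adding $\mathsf{adult}$ to the first antecedent.

This repair has three virtues. It never calls both the police and the parents. It calls one of them whenever either rule applies. And the new condition comes from the competing rule. The last point motivates their sixth postulate, which is meant to keep a condition such as $\mathsf{lowBattery}$ out of a rule about police calls.

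Their definition does not ask for the first two virtues in general. In particular, coherence is tested only on the antecedents of rules. Two rules $x\to a$ and $y\to b$ with incompatible actions pass this test, although $x$ and $y$ may hold together. We study whether all three virtues can be had at once.

**Example 1.** A hospital robot has five tasks $a_0,\dots,a_4$. Tasks with consecutive indices modulo 5 need the same tool and exclude each other. Five wards each supply a rule $x_i\to a_i$, where $x_i$ says that the task is requested. Suppose that the decision on $a_i$ may consult only $x_{i-1}$, $x_i$ and $x_{i+1}$.

When just two neighbouring tasks are requested, the robot performs one of them, and we say that this task beats the other. Since five is odd, there are consecutive tasks $a,b,c$ such that $a$ beats $b$ and $b$ beats $c$.

Now request exactly these three. The robot performs $a$, since that decision cannot consult the request for $c$. For the same reason it refuses $c$. It cannot perform $b$ together with $a$. So $c$ is refused while its tools lie idle. ◁

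One might hope that a little more context would always help. A rule could consult the competitors of its competitors, or a few well chosen distant conditions. One might also hope that some policy cleverer than a priority ranking would need less context. Our main result shows that both hopes fail in the worst case.

For rules that lead from conditions to actions, we provide

- rule sets on which every deterministic, coherent and gap-free resolution makes most actions depend on exponentially many features in the number of stakeholders, or on $m^{1-\varepsilon}$ of all $m$ features (Theorem 6);
- a resulting lower bound on the cost of updating explicit exceptions (Corollary 10);
- an algorithm with a matching exponential bound for rules of bounded length (Theorem 11); and
- a characterisation of the background knowledge for which the three virtues are always compatible (Theorem 12).

Section 2 fixes the framework and Section 3 states the results. Sections 4 and 5 treat related work and limitations. Proofs are in the Appendix.

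## 2 Rules, Resolutions, and Common Ground

### 2.1 Rules

**Syntax.** Atoms are either *conditions* or *actions*. Conditions come in mutually exclusive pairs $x,\overline{x}$, and such a pair is a *feature*. A *rule* $\phi$ is a definite Horn clause whose consequent $\mathsf{con}(\phi)$ is an action and whose antecedent $\mathsf{ant}(\phi)$ is a set of conditions, at most one from each feature. The rule *mentions* these features. A *weakening* of $\phi$ is a rule obtained by adding zero or more conditions to its antecedent.

**Semantics.** A *situation* $\sigma$ contains exactly one condition from each feature. A rule $\phi$ *applies* in $\sigma$ if $\mathsf{ant}(\phi)\subseteq\sigma$. A *policy* $\pi$ maps each situation to a set of actions. A set $\mathcal F$ of rules defines the policy

$$\pi_{\mathcal F}(\sigma)=\{\mathsf{con}(\phi)\mid\phi\in\mathcal F\text{ applies in }\sigma\}.$$

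**Scenario.** A *profile* consists of finite sets of rules $\mathcal F_1,\dots,\mathcal F_n$, one for each stakeholder, and background knowledge $\mathcal B$. Its features and actions are those occurring in its rules.

The background knowledge lists constraints $(a\wedge b)\to\bot$ for some pairs of distinct actions. Such actions are *excludents* of each other, and these pairs form the *exclusion graph*. Two rules are *opponents* if their consequents are excludents. The *degree* of a profile is the largest number of opponents of a rule. An action is *recommended* in $\sigma$ if it is the consequent of a stakeholder's rule that applies in $\sigma$.

### 2.2 Resolutions

**Definition 2 (Resolution).** A policy $\pi$ is a **resolution** of a profile if, in every situation $\sigma$,

- **(R1)** $\pi(\sigma)$ contains no two excludents;
- **(R2)** every action in $\pi(\sigma)$ is recommended; and
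- **(R3)** every recommended action is in $\pi(\sigma)$ or has an excludent in $\pi(\sigma)$.

Postulate (R1) is coherence in all situations. By (R2), each decision can be traced to a stakeholder. Postulate (R3) forbids gaps: a stakeholder who is overruled can be shown the action that took precedence. Nothing is assumed about how precedence is decided. It may come from priorities, from votes, or from an arbitrary function of the whole situation.

**Definition 3 (Dependence).** An action $a$ **depends** on a feature under $\pi$ if there are situations $\sigma,\sigma'$ that differ only in that feature, with $a\in\pi(\sigma)$ and $a\notin\pi(\sigma')$. A resolution is **local** if each action $a$ depends only on features mentioned by rules whose consequent is $a$ or an excludent of $a$.

### 2.3 Common Ground

**Definition 4 (Gap-Free Common Ground).** A **gap-free common ground** is a set $\mathcal F$ of weakenings of the stakeholders' rules such that $\pi_{\mathcal F}$ is a resolution.

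The repaired police rules form a gap-free common ground, taking $\mathsf{adult}$ as $\overline{\mathsf{child}}$, and their policy is local.

Compared with Ozaki et al. (2022), we keep the restriction to weakenings, test coherence in every situation, and add (R3). We impose none of their other postulates. Part (c) below shows that (R3) holds automatically if the rules are weakened no more than necessary.

**Proposition 5.**

(a) If $a$ depends on a feature under $\pi_{\mathcal F}$, then some rule of $\mathcal F$ with consequent $a$ mentions that feature.

(b) Every resolution is the policy of a gap-free common ground in which the conditions added to a rule belong to features on which its consequent depends.

(c) Let $\mathcal F$ be a set of weakenings of the stakeholders' rules whose policy satisfies (R1). If adding any such weakening not entailed by $\mathcal F$ would violate (R1), then $\mathcal F$ is a gap-free common ground.

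## 3 Finding Gap-Free Common Grounds

We begin with the lower bound, which holds for very restricted profiles. A profile is *simple* if

- each rule has the form $x\to a$, with a feature and an action of its own;
- no stakeholder has two rules that are opponents; and
- each rule has at most two opponents among the rules of any other stakeholder.

The degree is then at most $2n-2$. A rule and its opponents together mention at most $2n-1$ features.

Call a profile *$L$-entangled* if, under **every** resolution, more than half of its actions depend on more than $L$ features each. Logarithms are to base 2.

**Theorem 6.** An $L$-entangled simple profile with $n$ stakeholders and $m$ rules exists in each of the following cases.

1. For every $n\ge32$, with some $m=n^{O(n)}$ and $L=2^{n/16-6}$.
2. For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, with some $m$ satisfying $n\le(\log m)^{10/\varepsilon}$ and $L=m^{1-\varepsilon}$.
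3. For every integer $k\ge2$ and all sufficiently large $n$, with some $m\ge n^k$ and $L=c_km$, where $c_k>0$ depends only on $k$.

Simple profiles are acyclic, non-redundant and not in conflict in the sense of Ozaki et al. (2022). Their three conditions therefore give no protection once coherence and the absence of gaps are required in every situation.

The profiles generalise Example 1. Given a graph $H=(V,E)$, read its vertices as tools and its edges as tasks that need two tools. For each edge $e$, take the rule $x_e\to a_e$. Two actions are excludents when their edges share a vertex. If $H$ is bipartite and $n$-regular, König's theorem splits $E$ into $n$ perfect matchings. Giving one matching to each stakeholder produces a simple profile.

We identify a situation with the set $S$ of edges $e$ for which $x_e$ holds. A resolution is then exactly a *selector*: a map $M$ that assigns to each $S\subseteq E$ a maximal matching $M(S)$ of the graph $(V,S)$. Let $D(e)$ be the set of edges on whose features $a_e$ depends.

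Distances between edges are measured in the line graph, and $B(e,R)$ is the set of edges at distance at most $R$ from $e$. A selector has *radius* $R$ if $D(e)\subseteq B(e,R)$ for all $e$. The first step is to show that some dependence must reach far.

**Lemma 7.** Let $R\ge1$. If a graph $(V,E)$ has no cycle of length at most $2R+4$ and has a selector of radius $R$, then $|E|\le(R+\frac12)|V|$.

The proof lets the endpoints of each edge play a game, and shows that no vertex can lose more than $R$ games.

Lemma 7 leaves open that an action depends on only a few distant features. The next lemma removes distant dependencies, provided that there are none at two consecutive distances.

**Lemma 8.** Let $M$ be a selector of $(V,E)$, let $R\ge1$, and let $K\subseteq E$. Suppose that no path in $K$ with $R+2$ or $R+3$ edges starts with an edge $e$ and ends with an edge of $D(e)$. Then $(V,K)$ has a selector of radius $R$.

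If many sets $D(e)$ were small, random sampling would give such a $K$ with too many edges for Lemma 7. This yields the following estimate. Theorem 6 applies it to graphs of large girth and to Ramanujan graphs.

**Lemma 9.** Let $H$ be $n$-regular, $R\ge1$, and $p=8(R+1)/n\le1$. Suppose that any two vertices are joined by at most $\lambda_j$ paths with $j$ edges, where $\lambda_j>0$. Suppose also that each edge lies on at most $\gamma_j$ cycles with $j+1$ edges, where

$$\sum_{j=2}^{2R+3}\gamma_jp^j\le\frac14.$$

Then, for every selector of $H$, more than half of the edges $e$ satisfy

$$|D(e)|>\frac{1}{16\,(\lambda_Rp^{R+1}+\lambda_{R+1}p^{R+2})}.$$

Theorem 6 concerns policies, however they are represented. For explicit exceptions, it gives a precise form of both parts of the objection of Touretzky and Horty.

**Corollary 10.** Let $\mathcal F$ be a gap-free common ground for an $L$-entangled simple profile.

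(a) More than half of the stakeholders' rules have weakenings in $\mathcal F$ that together mention more than $L$ features.

(b) Suppose that a uniformly random rule is withdrawn and its feature is removed from the vocabulary. Then the expected number of other stakeholders' rules whose weakenings must be changed, counting every rule but the withdrawn one, exceeds $L/2-1$.

We turn to upper bounds. Given a linear order on the rules, say that a rule is *accepted* in a situation if it applies and no earlier opponent is accepted. A *descending path* is a nonempty sequence of rules in which each rule after the first is an earlier opponent of its predecessor. Algorithm 1 chooses an order with few descending paths.

> **Algorithm 1:** Building a gap-free common ground
>
> **Input:** a profile $\mathcal F_1,\dots,\mathcal F_n,\mathcal B$
>
> 1. Order the rules by $\mathrm{Order}(\bigcup_i\mathcal F_i)$.
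> 2. For each rule $\phi$, let $W_\phi$ be the set of features mentioned on descending paths that start at $\phi$.
> 3. Let $\mathcal G_\phi$ contain $\alpha\to\mathsf{con}(\phi)$ for every assignment $\alpha$ to $W_\phi$ under which $\phi$ is accepted.
> 4. **Return** $\bigcup_\phi\mathcal G_\phi$.
>
> **Procedure** $\mathrm{Order}(X)$: If $X$ contains no opponents, return any order. Otherwise split $X$ into $X_1,X_2$ so that each rule has at most half of its opponents in $X$ on its own side. Return $\mathrm{Order}(X_1)$ followed by $\mathrm{Order}(X_2)$.

**Theorem 11.** Consider a profile of degree at most $\Delta$, with $\Delta\ge1$, whose antecedents have at most $\ell$ conditions. Algorithm 1 returns a gap-free common ground in which the weakenings $\mathcal G_\phi$ of each rule $\phi$ together mention at most $\ell\,16^{\Delta}$ features. It runs in time $2^{\ell16^{\Delta}}$ times a polynomial in the size of the profile.

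For bounded $\ell$, Theorems 6 and 11 thus determine the worst-case number of features needed in the exceptions of a rule: it is $2^{\Theta(\Delta)}$.

The set $\mathcal G_\phi$ may be empty. It is nonempty whenever $\phi$ applies in some situation in which none of its opponents does, as is always the case in simple profiles.

Finally, we determine when unrelated features can be avoided altogether. A *comparability graph* is a graph whose edges are the pairs of distinct comparable elements of some partial order.

**Theorem 12.** Let $G$ be a finite graph. Every profile with exclusion graph $G$ has a local resolution if and only if $G$ is a comparability graph.

Disjoint unions of cliques, which describe separate multiple-choice decisions, are comparability graphs. So are bipartite graphs. The five-cycle of Example 1 is not.

## 4 Related Work

Our setting comes from Ozaki et al. (2022), whose journal version uses the term *middle ground* (Ozaki et al., 2024). George and Ozaki (2025) extend middle grounds to general satisfaction systems and require logical maximality. Proposition 5(c) relates this kind of requirement to (R3).

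The need to qualify interacting rules was discussed by Reiter and Criscuolo (1981). Grosof (1995) gives a translation that eliminates priorities and is exponential in the worst case. Cadoli et al. (2000) compare the space efficiency of monotonic and nonmonotonic formalisms. These works start from a theory whose meaning is already fixed. In Theorem 6, the designer may choose any resolution, including one chosen only to keep the exceptions few.

The closest technical work is in distributed computing. Balliu et al. (2021) proved by round elimination that maximal matching can require a number of rounds linear in the degree. Balliu et al. (2024) extended this to the supported model, where the host graph is known in advance. Lemma 7 is a version of the latter result. We give a direct proof that covers every graph of large girth, including the irregular graphs produced by sampling. The idea of combining winning strategies from games on neighbouring edges is due to Marks (2016), and Brandt et al. (2022) applied it to distributed algorithms.

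Round lower bounds say how far away some relevant input lies. They do not give exponentially many relevant inputs. Azarmehr et al. (2025) point out this obstacle and prove a $\Delta^{\Omega(\log\Delta/\log\log\Delta)}$ lower bound for non-adaptive local computation of approximate maximum matchings and of maximal independent sets. Their bound allows randomness and error. Theorem 6 concerns exact deterministic computation, allows full knowledge of the host graph, and is exponential in the degree. To our knowledge, neither this bound nor the bound $m^{1-\varepsilon}$ was known.

Algorithm 1 combines familiar ideas. Local simulation of a greedy order appears in Nguyen and Onak (2008), and deterministically in Even et al. (2014). The splitting step is that of Lovász (1966).

## 5 Discussion

In our framework, keeping unrelated conditions out of the rules is in general incompatible with coherent and gap-free guidance. The failure can be severe even when every rule has a single premise and few opponents.

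The cost of writing down the dependencies disappears if rules may refer to the status of other rules, in the manner of abnormality predicates (McCarthy, 1986). Fix an order and use the clauses

$$\Big(\mathsf{ant}(\phi)\wedge\bigwedge_\psi\mathsf{out}_\psi\Big)\to\mathsf{in}_\phi,\qquad\mathsf{in}_\phi\to\mathsf{con}(\phi),\qquad\mathsf{in}_\psi\to\mathsf{out}_\phi,\qquad\overline q\to\mathsf{out}_\phi.$$

Here $\psi$ ranges over the earlier opponents of $\phi$, and $\overline q$ over the opposites of the conditions in $\mathsf{ant}(\phi)$. By induction along the order, $\mathsf{in}_\phi$ is derived exactly when $\phi$ is accepted, and $\mathsf{out}_\phi$ exactly when it is not. Withdrawing a rule changes only its own clauses and those of its opponents.

Thus Corollary 10 is specific to exceptions stated in terms of observable conditions, and it separates them exponentially, in the degree, from implicit exceptions. Theorem 6 applies to both representations: the decisions still depend on the distant features.

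Our lower bounds are worst-case results. The situations that witness a dependence may be rare, and we make no claim about policies that tolerate occasional gaps. We also count the features mentioned by all weakenings of a rule together. Whether a single antecedent must sometimes have length exponential in the degree is left open.

## References

A. Azarmehr, S. Behnezhad, A. Ghafari, and M. Sudan. Lower bounds for non-adaptive local computation algorithms. arXiv:2505.00915, 2025.

A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, and J. Suomela. Lower bounds for maximal matchings and maximal independent sets. *Journal of the ACM*, 68(5), 2021.

A. Balliu, T. Boudier, S. Brandt, and D. Olivetti. Tight lower bounds in the supported LOCAL model. arXiv:2405.00825, 2024.

S. Brandt, Y.-J. Chang, J. Grebík, C. Grunau, V. Rozhoň, and Z. Vidnyánszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. In *ITCS*, 2022.

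M. Cadoli, F. M. Donini, P. Liberatore, and M. Schaerf. Space efficiency of propositional knowledge representation formalisms. *JAIR*, 13:1–31, 2000.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle, Math.-Nat.*, 12:251–257, 1963.

G. Even, M. Medina, and D. Ron. Deterministic stateless centralized local algorithms for bounded degree graphs. In *ESA*, 2014.

A.-M. George and A. Ozaki. On middle grounds for preference statements. In *IJCAI*, pages 4518–4525, 2025.

A. Ghouila-Houri. Caractérisation des graphes non orientés dont on peut orienter les arêtes de manière à obtenir le graphe d'une relation d'ordre. *C. R. Acad. Sci. Paris*, 254:1370–1371, 1962.

B. N. Grosof. Transforming prioritized defaults and specificity into parallel defaults. In *UAI*, 1995.

R. M. Hare. *The Language of Morals*. Oxford University Press, 1952.

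J. F. Horty. Moral dilemmas and nonmonotonic logic. *Journal of Philosophical Logic*, 23(1):35–65, 1994.

L. Lovász. On decomposition of graphs. *Studia Sci. Math. Hungar.*, 1:237–238, 1966.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182(1):307–325, 2015.

A. S. Marks. A determinacy approach to Borel combinatorics. *Journal of the AMS*, 29(2):579–600, 2016.

J. McCarthy. Applications of circumscription to formalizing common-sense knowledge. *Artificial Intelligence*, 28(1):89–116, 1986.

H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In *FOCS*, 2008.

A. Ozaki, A. Rehman, P. Turk, and M. Slavkovik. Finding common ground for incoherent Horn expressions. arXiv:2209.06455, 2022.

A. Ozaki, A. Rehman, and M. Slavkovik. Finding middle grounds for incoherent Horn expressions: the moral machine case. *Autonomous Agents and Multi-Agent Systems*, 38, 2024.

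R. Reiter and G. Criscuolo. On interacting defaults. In *IJCAI*, pages 270–276, 1981.

D. S. Touretzky. Implicit ordering of defaults in inheritance systems. In *AAAI*, pages 322–325, 1984.

## Appendix A: Proofs for Sections 2 and 3

Graphs are finite and simple. We repeatedly use the following observation. If two situations agree on all features on which $a$ depends, then they give the same decision on $a$, since the other features can be changed one at a time.

### Proof of Proposition 5

(a) If no rule for $a$ mentions the feature, changing it does not affect which rules for $a$ apply.

(b) Let $\pi$ be a resolution, and let $\sigma_a$ be the restriction of $\sigma$ to the features on which $a$ depends. Whenever a stakeholder's rule $\phi$ applies in $\sigma$ and $a=\mathsf{con}(\phi)\in\pi(\sigma)$, put $(\mathsf{ant}(\phi)\cup\sigma_a)\to a$ into $\mathcal F$.

By (R2), $\pi(\sigma)\subseteq\pi_{\mathcal F}(\sigma)$. Conversely, if this new rule applies in $\sigma'$, then $\sigma'_a=\sigma_a$, so $a\in\pi(\sigma')$.

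(c) Postulate (R2) holds for every set of weakenings. Suppose that (R3) fails in $\sigma$ for the consequent of an applicable rule $\phi$. Then $\sigma\to\mathsf{con}(\phi)$ is a weakening that $\mathcal F$ does not entail. It applies only in $\sigma$, where no excludent of $\mathsf{con}(\phi)$ is prescribed. Adding it preserves (R1), a contradiction. ∎

### Proof of Lemma 7

Let $M$ be a selector of radius $R$, and let $N(v)$ denote the set of neighbours of $v$. For an edge $vw$, define

$$E_0(v,w)=\{vw\},\qquad E_t(v,w)=\bigcup_{u\in N(v)\setminus\{w\}}E_{t-1}(u,v)\quad(1\le t\le R+1).\tag{1}$$

Thus $E_t(v,w)$ consists of the edges at distance $t$ from $vw$ on the side of $v$.

For a fixed vertex $w$, the sets $E_t(u,w)$ with $u\in N(w)$ and $0\le t\le R+1$ are pairwise disjoint. Otherwise, two different non-backtracking walks from $w$, each with at most $R+2$ edges, would end in the same edge. Their union would then contain a cycle of length at most $2R+4$.

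It follows that $\{vw\}$ and the sets $E_t(v,w)$ and $E_t(w,v)$ for $1\le t\le R+1$ are pairwise disjoint. The edge $vw$ and the sets with $t\le R$ make up $B(vw,R)$.

**The game on an edge.** In the game on $vw$, the edge $vw$ is present. Its endpoints move alternately, in an order fixed in advance for each edge, and each makes $R+1$ moves. In its $t$-th move, $v$ decides which edges of $E_t(v,w)$ are present. Likewise, $w$ decides $E_t(w,v)$.

Every set $S\ni vw$ determines a play, which we call the *$S$-play*. A *position* is an initial segment of a play. Whether $vw\in M(S)$ is determined by the first $R$ moves of each player.

A player *can reject* at a position if it has a strategy from there that guarantees $vw\notin M(S)$. It *can select* if it has one that guarantees $vw\in M(S)$. The game is finite and has perfect information, so the following hold.

- **(G1)** If one player cannot reject, then the other can select.
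- **(G2)** A player who can reject can still do so after any move of the opponent. On its own turn, it has a move after which it can still reject.

**Claim 13.** Let $v_1w$ and $v_2w$ be distinct edges of $S$. For $i=1,2$, let $Q_i$ be a position in the $S$-play on $v_iw$. Suppose that $v_1$ and $v_2$ have made the same number $\tau$ of moves in these positions. Then it is not the case that both $v_1$ can select at $Q_1$ and $v_2$ can select at $Q_2$.

*Proof.* Suppose that both can. We build a set $S'$.

First let $S'$ agree with $S$ on $E_t(u,w)$ for all $u\in N(w)$ and $t\le\tau$. In $Q_i$, the vertex $w$ has made at most $\tau+1$ moves. By (1), these concern only edges just decided. So $Q_i$ will be a position of the $S'$-play.

Now take $t=\tau+1,\dots,R+1$ in turn. Before the $t$-th move of $v_i$, the vertex $w$ has made at most $t$ moves. These concern only sets $E_s(u,w)$ with $s\le t-1$, which are already decided. We can therefore let the selecting strategy of $v_i$ decide $E_t(v_i,w)$, for both values of $i$. For all other $u\in N(w)$, make $E_t(u,w)$ absent.

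Make all remaining edges absent. Both strategies have been followed, so $M(S')$ contains $v_1w$ and $v_2w$. This is impossible in a matching. ∎

Call an edge *rigid* if neither endpoint can reject at the initial position. By (G1) and Claim 13 with $\tau=0$, no two rigid edges share a vertex. Hence there are at most $|V|/2$ rigid edges.

**Readiness.** Let $Q_t(v,w)$ denote the position just after the $t$-th move of $v$ in a play on $vw$, with $Q_0(v,w)$ the initial position. For $t\ge1$, say that $v$ is *ready* at $Q_t(v,w)$ if

- **(a)** $v$ can reject at $Q_t(v,w)$; and
- **(b)** for each present edge $uv$ with $u\ne w$, the vertex $u$ can reject at the position $Q_{t-1}(u,v)$ that the same present edges determine in the game on $uv$.

Condition (b) is determined by $Q_t(v,w)$. Indeed, $Q_{t-1}(u,v)$ contains at most $t-1$ moves of each player, and for $1\le s\le t-1$ we have

$$E_s(u,v)\subseteq E_{s+1}(v,w),\qquad E_s(v,u)\subseteq E_s(v,w)\cup E_{s-1}(w,v).$$

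All these edges are decided at $Q_t(v,w)$, where $w$ has made at least $t-1$ moves.

**Claim 14.** In every play on $vw$, at least one player is not ready after its last move.

*Proof.* Suppose that both are ready, and let $S$ be the set of present edges. By (a), $vw\notin M(S)$.

Let $uv\in S$ with $u\neq w$. By (b), $u$ can reject at $Q_R(u,v)$. In the $S$-play on $uv$, the outcome is determined after at most one further move, which belongs to $v$. By (G2), $u$ can still reject after that move. So $uv\notin M(S)$.

The same argument applies at $w$. Thus $M(S)$ covers neither $v$ nor $w$, contradicting its maximality. ∎

**The duel on an edge.** On each non-rigid edge, we define a *duel* with the same moves as before. If one player cannot reject at the initial position, it loses at once. Otherwise, the first player who is not ready after one of its own moves loses.

By Claim 14, every play has exactly one loser. Hence one endpoint has a winning strategy. We charge the edge to the other endpoint.

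**Claim 15.** At most $R$ edges are charged to any vertex $w$.

*Proof.* Let $v_1w,\dots,v_kw$ be the edges charged to $w$. We build a set $S$ that contains these edges and no other edge at $w$.

For $t=1,\dots,R+1$ in turn, each $v_i$ decides $E_t(v_i,w)$. As in Claim 13, the position before this move is already determined. Until $w$ has lost the duel on $v_iw$, the vertex $v_i$ follows its winning strategy. Afterwards, it makes moves that preserve its ability to reject. All other edges are absent.

We check that $v_i$ can reject at every position of the $S$-play on $v_iw$, which also shows that the required moves exist. It can reject initially, since the edge is not rigid and $v_i$ does not lose at once. Moves of $w$ preserve this ability by (G2). Until $w$ has lost, $v_i$ is ready after each of its own moves, so it can reject by (a). After $w$ has lost, (G2) supplies a suitable move.

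Consequently, $w$ always satisfies condition (b) in all $k$ duels, because the other present edges at $w$ are the edges $v_jw$. Yet $w$ loses each duel. So the $S$-play on $v_iw$ has a position $Q_i$ at which $w$ cannot reject. By (G1), $v_i$ can select at $Q_i$.

Let $\tau_i$ be the number of moves of $v_i$ in $Q_i$. If $\tau_i\ge R$, the remaining moves of $v_i$ cannot affect the outcome, so $v_i$ could not be able both to select and to reject. Thus $\tau_i\in\{0,\dots,R-1\}$. By Claim 13, the numbers $\tau_i$ are distinct. Hence $k\le R$. ∎

Adding the charged and the rigid edges gives $|E|\le R|V|+|V|/2$, which proves Lemma 7. ∎

### Proof of Lemma 8

In this proof, distances and balls are taken in $(V,K)$. For $S\subseteq K$, define

$$M'(S)=\{e\in K\mid e\in M(S\cap B(e,R))\}.$$

Then $M'(S)\subseteq S$, and the decision on $e$ is determined by $S\cap B(e,R)$. It remains to show that $M'(S)$ is a maximal matching of $(V,S)$.

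Two edges at distance $j\ge2$ are the first and last edges of a path with $j+1$ edges. By hypothesis, for every $f\in K$, the set $D(f)$ is therefore disjoint from $B(f,R+2)\setminus B(f,R)$.

Fix $e\in S$ and put $T=S\cap B(e,R+1)$. For every $f\in B(e,1)$, we have

$$B(f,R)\subseteq B(e,R+1)\subseteq B(f,R+2).$$

So $T$ and $S\cap B(f,R)$ agree on $D(f)$. Hence $f\in M'(S)$ if and only if $f\in M(T)$.

Thus $M'(S)$ agrees with $M(T)$ on $e$ and on all edges adjacent to it. Since $e\in T$ and $M(T)$ is a maximal matching of $(V,T)$, the edge $e$ belongs to $M'(S)$ exactly when no adjacent edge does. This holds for every $e\in S$, as required. ∎

### Proof of Lemma 9

Let $H=(V,E)$, and let $L$ be the bound in the statement. Suppose that $A=\{e\in E : |D(e)|\le L\}$ contains at least half of the edges. Then $|A|\ge n|V|/4$.

Sample each edge of $A$ independently with probability $p$. Call a sampled edge $e$ *bad* if

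- it lies on a sampled cycle of length at most $2R+4$; or
- it is the first edge of a sampled path with $R+2$ or $R+3$ edges whose last edge is in $D(e)$.

Condition on $e$ being sampled. The first event has probability at most $\sum_{j=2}^{2R+3}\gamma_jp^j\le1/4$.

For the second event, fix $f\in D(e)$. A path with $j+2$ edges, first edge $e$ and last edge $f$ is determined by its middle part, which joins an endpoint of $e$ to an endpoint of $f$. There are at most $4\lambda_j$ such paths, and each is sampled with conditional probability at most $p^{j+1}$. So the second event has probability at most

$$4L\,(\lambda_Rp^{R+1}+\lambda_{R+1}p^{R+2})=\frac14.$$

Let $K$ consist of the sampled edges that are not bad. Its expected size is at least

$$\frac{p|A|}{2}\ge\frac{pn|V|}{8}=(R+1)|V|.$$

Fix an outcome with $|K|\ge(R+1)|V|$. The graph $(V,K)$ has no cycle of length at most $2R+4$, and by Lemma 8 it has a selector of radius $R$. This contradicts Lemma 7. ∎

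### Proof of Theorem 6

In each case we use the simple profile of a bipartite $n$-regular graph. We need two published existence results.

- For all $n\ge3$ and $g\ge3$, there is an $n$-regular graph of girth at least $g$ with $n^{O(g)}$ vertices (Erdős and Sachs, 1963). Passing to the bipartite double cover, we may assume that it is bipartite.
- For all $n\ge3$ and $i\ge1$, there is a bipartite $n$-regular graph with $n2^i$ vertices whose adjacency eigenvalues, apart from one copy each of $n$ and $-n$, have absolute value at most $2\sqrt{n-1}$. Marcus et al. (2015) obtain these Ramanujan graphs by repeated 2-lifts of $K_{n,n}$.

**Case 1.** Put $R=\lfloor n/16\rfloor-1\ge1$, so that $p\le1/2$. Take a graph of the first kind with girth greater than $2R+4$. Lemma 9 applies with $\gamma_j=0$ for $j\le2R+3$ and $\lambda_R=\lambda_{R+1}=1$. Its bound is at least

$$\frac{2^{R+1}}{24}\ge\frac{2^{n/16}}{48}>2^{n/16-6}.$$

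**An estimate for Cases 2 and 3.** Take a graph of the second kind, with $N=n2^i$ vertices and $m=nN/2\ge N$ edges. By the spectral decomposition of the adjacency matrix, the number of walks with $j$ edges between any two vertices is at most

$$\lambda_j:=\frac{2n^j}{N}+(2\sqrt n)^j.$$

We may also take $\gamma_j=\lambda_j$. Put

$$R=\left\lceil\frac{2\log N}{\log n}\right\rceil,\qquad b=16(R+1),\qquad p=\frac b{2n}.$$

For $j\ge1$, we then have

$$\lambda_jp^j\le\frac{b^j}{N}+\Big(\frac b{\sqrt n}\Big)^j.\tag{2}$$

Assume that

$$b^2\le n/16\qquad\text{and}\qquad b^{2R+3}\le N/16.\tag{3}$$

Then $p\le1$, and summing the two geometric series in (2) gives

$$\sum_{j=2}^{2R+3}\gamma_jp^j\le\frac{2b^{2R+3}}N+\frac{2b^2}n\le\frac14.$$

For $j\ge R$ we have $n^{j/2}\ge N$. So (2) gives $\lambda_jp^j\le2b^j/N$, and hence $\lambda_jp^{j+1}\le b^{j+1}/(2m)$. The bound of Lemma 9 is therefore at least

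$$\frac{m}{16\,b^{R+2}}\ge\frac m{b^{R+3}}.\tag{4}$$

**Case 2.** Put $C=10/\varepsilon$ and $i=\lceil n^{1/C}\rceil$. Then $\log m\ge i$, so $n\le(\log m)^C$.

As $n$ grows, $\log N=(1+o(1))n^{1/C}$, so $R=o(n^{1/C})$. For large $n$, we thus have $b\le n^{1/C}$ and $n^4\le N$. Since $n^R\le nN^2$,

$$b^{R+3}\le(n^4N^2)^{1/C}\le N^{3/C}.$$

Because $C>10$, we get $b^2\le n^{1/5}$ and $b^{2R+3}\le N^{3/5}$. So (3) holds for large $n$. The bound (4) is at least $m^{1-3/C}\ge m^{1-\varepsilon}$.

**Case 3.** Choose $i$ so that $n^k\le N<2n^k$. For $n\ge4$, we have $R\le2k+1$ and $b\le32(k+1)$. So (3) holds for large $n$, and (4) is at least $c_km$ with $c_k=(32(k+1))^{-(2k+4)}$. ∎

### Proof of Corollary 10

In a simple profile, the rules of $\mathcal F$ with a given consequent are weakenings of a single stakeholder's rule. So (a) follows from Proposition 5(a).

By (a), there are more than $mL/2$ pairs consisting of a stakeholder's rule and a feature mentioned by one of its weakenings. There are $m$ features, one for each rule. Thus the removed feature is mentioned, in expectation, by weakenings of more than $L/2$ rules. At most one of these is the withdrawn rule, and the weakenings of all the others must change. ∎

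### Proof of Theorem 11

**The order.** To find the split in $\mathrm{Order}(X)$, start from any split. Repeatedly move a rule that has more than half of its opponents in $X$ on its own side. Each move increases the number of opposing pairs that are separated, so the process ends in polynomial time.

If $X$ has degree at most $d$, both parts have degree at most $d'=\lfloor d/2\rfloor$. Hence the recursion has depth $O(1+\log\Delta)$, and the order is computed in polynomial time.

**Counting paths.** Let $P(d)$ be the largest number of descending paths starting at one rule, over all orders returned for sets of degree at most $d$. Then $P(0)=1$.

A descending path either stays in one part or crosses once from $X_2$ to $X_1$. So, for $d\ge1$,

$$P(d)\le P(d')\big(1+d\,P(d')\big)\le(d+1)P(d')^2.$$

Put $T(d)=4(d+1)P(d)$. Since $d+1\le2(d'+1)$, we obtain $T(d)\le T(d')^2$. Now $T(0)=4$, so $T(1)\le16$, and induction gives $T(d)\le16^d$ for all $d\ge1$. In particular, $|W_\phi|\le\ell P(\Delta)\le\ell16^\Delta$.

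**Correctness.** By induction along the order, whether $\phi$ is accepted is determined by the features in $W_\phi$. So Line 3 is well defined, and some rule of $\mathcal G_\phi$ applies exactly when $\phi$ is accepted.

An accepted rule applies, so $\mathcal G_\phi$ consists of weakenings of $\phi$, and (R2) holds. Two opponents are never both accepted, which gives (R1). An applicable rule that is not accepted has an accepted opponent, which gives (R3).

Line 3 examines at most $2^{\ell16^\Delta}$ assignments for each rule, each in polynomial time. ∎

### Proof of Theorem 12

Suppose that $G$ is the comparability graph of a partial order. Let $\pi(\sigma)$ consist of the maximal elements among the actions recommended in $\sigma$. These are pairwise incomparable, and every other recommended action lies below one of them. So $\pi$ is a resolution.

An action is prescribed exactly when it is recommended and no larger action is. All larger actions are its excludents, so $\pi$ is local.

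For the converse, we use the theorem of Ghouila-Houri (1962): a graph is a comparability graph if it has an orientation $\succ$ such that $a$ and $c$ are adjacent whenever $a\succ b\succ c$.

Take the profile with one rule $x_a\to a$ for each vertex $a$ of $G$, all features being distinct, and let $\pi$ be a local resolution. Identify a situation with its set of recommended actions. For each edge $ab$, the set $\pi(\{a,b\})$ is either $\{a\}$ or $\{b\}$. Write $a\succ b$ in the first case.

Suppose that $a\succ b\succ c$ with $a$ and $c$ non-adjacent, and let $S=\{a,b,c\}$. By locality, $a$ does not depend on $x_c$, so $a\in\pi(S)$. Likewise, $c$ does not depend on $x_a$, so $c\notin\pi(S)$. The only recommended excludent of $c$ is $b$, so (R2) and (R3) give $b\in\pi(S)$. This contradicts (R1).

The orientation therefore has the required property, and $G$ is a comparability graph. ∎
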